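# A Cube-Root Approximation for Partial Covering, and Tight Exponents for Generalized k-Steiner Forests under Randomized Weak ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial covering problem specifies d demands and asks for a cheapest solution satisfying at least k of them. For k-Steiner forest, Segev and Segev obtained a factor of O(√d · log d). They suggested that their approach might apply more widely, and asked about demands consisting of vertex sets.

We give a deterministic O((d−k+1)^{1/3})-approximation whenever the cost is linear and non-negative and each demand is an upward-closed polyhedron with a separation oracle. Any rounding algorithm for such a relaxation therefore extends to the partial problem with this additional loss. For k-Steiner forest with edge and vertex costs, where each demand consists of a fixed number r ≥ 2 of vertex sets, we obtain a factor of O(d^{(r−1)/(3r−2)+ε}). We prove that all of these exponents are optimal, unless 3SAT on m clauses has a randomized algorithm running in time 2^{O(m^{1−β})} for some β > 0.

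## 1 Introduction

In the *polyhedral partial covering* problem, we are given a finite set E, a cost vector c ∈ ℝ₊^E, and non-empty polyhedra P₁, …, P_d ⊆ ℝ₊^E, called demands. Each P_i is *upward-closed*: x ∈ P_i and x′ ≥ x imply x′ ∈ P_i. It is defined by inequalities of polynomial bit length and presented by a polynomial-time separation oracle. A vector *satisfies* the demands that contain it. Given k ≤ d, we seek a cheapest vector satisfying at least k demands.

Its network counterpart is the *r-group k-Steiner forest* problem. The input is an undirected n-vertex graph with non-negative costs on edges and vertices, and each of the d demands is an r-tuple of vertex sets, called groups. A forest *connects* a demand if one of its trees meets all r groups. We seek a cheapest forest connecting at least k demands.

With r = 2, singleton groups and no vertex costs, this is the k-Steiner forest problem of Hajiaghayi and Jain [15]. Segev and Segev [21] approximated it within O(min{n^{2/3}, √d} · log d) by Lagrangian relaxation. They suggested that their method could be useful elsewhere, and asked whether it extends to the set pairs of Alon et al. [2]. Both remarks lead to one question: when satisfying all demands is easy, how much harder can it be to satisfy k of them?

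### 1.1 Results and techniques

Our main result bounds this loss without any assumption on the combinatorial structure of the demands.

**Theorem 1.** *Polyhedral partial covering has a deterministic polynomial-time O((d−k+1)^{1/3})-approximation.*

Rounding the resulting vector gives the following consequence.

**Corollary 2.** *Suppose that the demands of a minimization problem are relaxed by polyhedra as above: each solution yields a vector of the same cost, lying in P_i for every demand i that it satisfies. Suppose also that, for every U, any x ∈ ⋂_{i∈U} P_i can be rounded in polynomial time to a solution satisfying U at cost at most γ(c·x). Then satisfying k demands can be approximated within O(γ(d−k+1)^{1/3}).*

One example is survivable network design in which only k of the d edge-connectivity requirements must be met. Here P_i consists of the vectors x for which the capacities min{x_e, 1} meet the i-th requirement, and γ = 2 [16]. Another is chance-constrained set cover with d equally likely scenarios, where γ is logarithmic in the number of elements.

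**Demands with few groups.** In networks, a smaller exponent is possible for each fixed r. Let

θ_r = (r−1)/(3r−2).

Thus θ₂ = 1/4, θ₃ = 2/7, θ₄ = 3/10, and θ_r tends to 1/3.

**Theorem 3.** *For fixed r ≥ 2 and ε > 0, r-group k-Steiner forest has a deterministic polynomial-time O(d^{θ_r+ε})-approximation.*

**The exponents are optimal.** We use the following assumption, which is implied by the randomized Exponential Time Hypothesis. See [20] for a discussion of hypotheses of this form.

*Randomized Weak ETH.* There is no β > 0 for which 3SAT on m clauses can be decided with bounded error in time 2^{O(m^{1−β})}.

**Theorem 4.** *Assume randomized Weak ETH, and fix r ≥ 2, ε > 0 and c₀ ≥ 0. No randomized polynomial-time algorithm approximates any of the following within O(d^{θ_r−ε} log^{c₀} n):*

1. *r-group k-Steiner forest on stars with unit edge costs and no vertex costs;*
2. *r-group k-Steiner forest with singleton groups and vertex costs;*
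3. *polyhedral partial covering on n coordinates, with each demand given by r covering inequalities with 0/1 coefficients.*

*Consequently, the exponent 1/3 in Theorem 1 cannot be lowered under this assumption.*

The hard instances have n superpolynomial in d. Theorem 4 therefore determines the dependence on d, but gives no bound of the form n^{Ω(1)}. It also does not apply to the original problem, in which groups are singletons and only edges have costs.

**Conditioning on one coordinate.** Threshold rounding loses about d/k, and satisfying demands one at a time loses k. These two methods alone stop at √d. To improve on them, we let the relaxation describe a solution conditioned on each coordinate. If some coordinate is strongly correlated with many demands, its conditional solution satisfies a batch of them cheaply. Otherwise, the strongly correlated coordinates can be bought separately for each demand, while a small multiple of the fractional solution supplies the rest.

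**Hashing a long proof into few demands.** In the hard instances, the algorithm buys assignments to large random subsets of the variables of a formula. A demand records only a short hash value of an overlap between subsets. We show that accidental hash collisions are too rare to help, and that many genuine agreements can be decoded into a nearly satisfying assignment.

### 1.2 Related work

For the original k-Steiner forest problem, Gupta, Hajiaghayi, Nagarajan and Ravi [14] obtained a factor of O(min{√n, √k}). Chlamtáč [6] recently achieved n^{0.3+ε}, and Zhao and Xiao [24] achieved Õ(n^{1/4}). We do not improve these bounds. For set pairs, Chekuri, Even, Gupta and Segev [5] gave a polylogarithmic factor with edge costs when k = d. The directed algorithm of Feldman, Kortsarz and Nutov [11] gives O(k^{1/2+ε}) for every k.

Polyhedral partial covering includes chance-constrained covering programs with equally likely scenarios, for which Ahmed and Xie [1] obtained a factor of d−k+1. Goyal and Ravi [13] related chance-constrained set cover to dense k-subgraph. Könemann, Parekh and Segev [17] developed a general Lagrangian method for explicit set systems, where a single set suffices to satisfy a demand.

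When each P_i only bounds individual coordinates from below by 0 or 1, we obtain minimum k-union. Chlamtáč, Dinitz and Makarychev [7] approximate it within O(d^{1/4+ε}), which is tight under an average-case conjecture. By tree embedding, that exponent carries over to the original k-Steiner forest problem. For a general monotone submodular cost given by an oracle, the exponent 1/2 cannot be beaten [22]. Our relaxation follows the Lovász–Schrijver and Sherali–Adams lifts. Chlamtáč, Makarychev and Vakilian [8] used conditioning in a similar spirit to obtain cube-root bounds for red-blue set cover and depth-four monotone circuits, in terms of the number of sets or gates.

Manurangsi [18] proved almost-polynomial hardness for dense k-subgraph under ETH. An o(√k)-approximation for k-Steiner forest is ruled out by a planted clique hypothesis [19]. Assignments to random subsets, analyzed through agreement, come from Dinur and Manurangsi [10]. We need an agreement argument that allows many assignments per subset. It uses the maximal subgraphs that Tomon [23] employed to find rainbow subdivisions.

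### 1.3 Notation

We write OPT for the optimal cost and assume that instances are feasible. An upward-closed polyhedron has the form P = {x ≥ 0 : Ax ≥ b} with A, b ≥ 0. For λ ≥ 0, the notation x ∈ λP means x ≥ 0 and Ax ≥ λb. This condition is linear in (x, λ). It holds for every x ≥ 0 when λ = 0, and is otherwise separated by querying x/λ.

For a connected subgraph T, let D(T) be the set of remaining demands that it connects. Groups are counted with multiplicity. The symbol log denotes the base-two logarithm.

## 2 A Cube-Root Algorithm for Partial Covering

This section proves Theorem 1.

### 2.1 Constructing cheap batches of demands

Fix an integer ρ ≥ 1, and for real q > 0 define

$$
g(q)=\begin{cases}\min\{1,\rho^2/q^2\}+\dfrac{1+2\ln(\rho^2/q)}{\sqrt q}, & q\le\rho^2,\\[2mm] \rho^3/q^2, & q>\rho^2.\end{cases}
$$

This will be the price per demand when q more demands are needed. The function g is non-increasing, and

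$$\int_0^\infty g(q)\,dq\le 2\rho+10\rho+\rho=13\rho.$$

**Lemma 5.** *Suppose that there are at most ρ³ demands, and that some vector of cost at most Δ satisfies q ≥ 1 of them. Given q and Δ, we can find in polynomial time a vector v satisfying a non-empty set U of demands, with*

c·v ≤ 12Δ · min{ρ, g(q)|U|}.

*Proof.* Consider the following system in scalars z_i and vectors x, w^i, y^e ∈ ℝ₊^E:

$$\sum_i z_i=q,\qquad 0\le z_i\le1,\qquad c\cdot x\le\Delta \tag{2.1}$$

$$w^i\le x,\qquad w^i\in z_iP_i\qquad\text{for all } i \tag{2.2}$$

$$c\cdot y^e\le\Delta x_e,\qquad y^e\in w^i_eP_i\qquad\text{for all } e\in E\text{ and all } i. \tag{2.3}$$

It is feasible: let x be the promised vector, let z indicate q demands that it satisfies, and set w^i = z_i x and y^e = x_e x. We compute a feasible point by the ellipsoid method.

Call i *light* if z_i < q/(2ρ³). The light demands have total z-value at most q/2.

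**Case 1: q ≤ ρ.** Take a cheapest vector satisfying a single demand. Its cost is at most Δ, and g(q) ≥ 1.

**Case 2: q > ρ².** Let U consist of the demands that are not light, so that |U| ≥ q/2. By (2.2), v = (2ρ³/q)x satisfies U. Its cost is at most 2ρ³Δ/q, which is bounded by both 2ρΔ and 4g(q)|U|Δ.

In the remaining cases ρ < q ≤ ρ². Put τ = min{ρ, ρ⁴/q²} ≥ 1. Say that i is *attached* to e if w^i_e > x_e/τ. Let m_e be the sum of w^i_e over the demands attached to e.

**Case 3: m_e > √q · x_e for some e.** Then x_e > 0. For each i attached to e, put ζ_i = w^i_e/x_e ∈ (1/τ, 1]. Let N(ζ) count these demands with ζ_i ≥ ζ. We have

$$\sqrt q<\sum_i\zeta_i=\frac{N(1/\tau)}{\tau}+\int_{1/\tau}^1N(\zeta)\,d\zeta\le(1+\ln\tau)\max_{1/\tau\le\zeta\le1}\zeta N(\zeta).$$

Choose a maximizing ζ among the values ζ_i, and let U be the demands counted by N(ζ). By (2.3), v = y^e/(ζx_e) satisfies U and costs at most Δ/ζ. This is at most τΔ ≤ ρΔ. It is also at most |U|Δ(1+ln τ)/√q ≤ g(q)|U|Δ.

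**Case 4: m_e ≤ √q · x_e for every e.** For z_i > 0, define the private cost

$$\pi_i=\sum_{e:\ i\text{ attached to }e}c_e\,w^i_e/z_i .$$

Then Σ z_iπ_i ≤ Σ c_e m_e ≤ √q · Δ. Hence the demands with π_i > 4Δ/√q have total z-value at most q/4. After discarding these and the light demands, z-value at least q/4 remains. Choose a set U of ⌈q/4⌉ remaining demands, and put v_e = max_{i∈U} w^i_e/z_i.

By (2.2), v satisfies U. A demand of U that is not attached to e contributes at most 2ρ³x_e/(qτ) to this maximum. Therefore

$$c\cdot v\le\frac{2\rho^3\Delta}{q\tau}+\sum_{i\in U}\pi_i\le2\Delta\max\Big\{\frac{\rho^2}{q},\frac q\rho\Big\}+\frac{4|U|\Delta}{\sqrt q}.$$

Since |U| ≤ q, this is at most 6ρΔ. Since |U| ≥ q/4 and 1/ρ ≤ 1/√q, it is also at most (8ρ²/q² + 12/√q)|U|Δ ≤ 12g(q)|U|Δ. ∎

### 2.2 Assembling a feasible solution

**The algorithm.** Compute the minimum cost of satisfying each demand alone, and let m* be the k-th smallest of these values. Then m* ≤ OPT ≤ km*. By trying m*, 2m*, 4m*, …, we may assume that Δ ∈ [OPT, 2·OPT] is known.

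1. Solve (2.1)–(2.2) with q = k. Keep the vector 2x, and remove the demands with z_i ≥ 1/2, all of which it satisfies. Let d′ demands remain. Set q = k − (d − d′) and ρ = max{1, ⌈(d′)^{1/3}⌉}.
2. While q > 0, apply Lemma 5 to the remaining demands. Keep v, remove U, and decrease q by |U|.
3. Return the sum of the vectors kept.

**Analysis.** At every stage, an optimal vector satisfies at least q remaining demands, so Lemma 5 applies. The output is feasible because the polyhedra are upward-closed.

Since Σ(1−z_i) = d−k in step 1, we have d′ ≤ 2(d−k). In every iteration except the last, monotonicity gives g(q)|U| ≤ ∫_{q−|U|}^{q} g, and these intervals have disjoint interiors. The last iteration costs at most 12ρΔ. The total cost is thus at most

2Δ + 12·13ρΔ + 12ρΔ = O((d−k+1)^{1/3}) · OPT.

This proves Theorem 1.

## 3 The Generalized k-Steiner Forest Algorithm

We turn to Theorem 3. Throughout this section r is fixed, and

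ρ = d^{θ_r},  J = rd/ρ².

The choice of θ_r ensures that J^{1−1/r} = O(ρ).

Charikar et al. [4] give, for every fixed ε′ > 0, a polynomial-time O(j^{ε′})-approximation for reaching at least j terminals from a root in a directed graph. Move vertex costs to incoming arcs and add a sink for each group. We obtain an *oracle* for finding a tree that contains a given root and meets at least j of the given groups. Its approximation factor is γ = O(d^{ε/2}).

### 3.1 Constructing dense trees

**Initial assumptions.** Suppose that we know a vertex o, a number Δ > 0 and an integer q ≥ 1 such that some tree T* containing o has cost at most Δ and connects at least q demands. Call the demands in D(T*) *good*. Call a tree *cheap* if it contains o and costs at most γΔ. Let Λ = ⌊log d⌋ + 1 and κ = 4rΛ.

**Lemma 6.** *Given q′ > 0 and a set U containing at least q′ good demands, we can find a non-empty U′ ⊆ U and at most κ|U′|/q′ cheap trees whose union connects U′.*

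*Proof.* Let j = ⌈q′/(2Λ)⌉. A phase starts with no trees. It repeatedly asks the oracle for a tree meeting j groups of U that have not been met in this phase, and ends when no cheap tree is returned. It collects at most r|U|/j ≤ 2rΛ|U|/q′ trees.

Let U′ be the demands of U all of whose groups have been met. The tree T* meets at most j−1 unmet groups. Hence fewer than q′/(2Λ) good demands lie in U∖U′.

If |U′| ≥ |U|/2, stop. Otherwise replace U by U′ and start a new phase. At least q′/2 good demands survive the first Λ phases, whereas Λ unsuccessful phases would leave fewer than d/2^Λ < 1 demands. So some phase succeeds, with U′ non-empty. ∎

The next lemma extends the averaging over pairs of blocks used in [24].

**Lemma 7.** *Suppose that every group of every demand in U is assigned to one of N objects. We can choose at most 4rN^{1−1/r} objects so that at least |U|/N demands have all their groups assigned to chosen objects.*

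*Proof.* Split the objects into ⌊N^{1/r}⌋ blocks, each of size at most 4N^{1−1/r}. Every demand determines an r-tuple of blocks. There are at most N such tuples, and we take the most popular one. ∎

**Lemma 8.** *We can find a connected subgraph T with D(T) ≠ ∅ and*

c(T) / min{q, |D(T)|} = O(γκ²ρ) · Δ/q.

*Proof.* First observe that the following suffices:

(∗) a set U of at most Jq demands, at least q/2 of which are good.

Indeed, Lemma 6 then gives N ≤ 2κJ cheap trees connecting a set U′ with |U′|/N ≥ q/(2κ). By Lemma 7, O(κρ) of these trees connect at least q/(2κ) demands.

**Case 1: q ≤ ρ.** Some demand can be connected by r cheapest paths from o, at total cost at most rΔ.

**Case 2: q ≥ ρ².** The set of all demands satisfies (∗).

**Case 3: ρ < q < ρ².** Put σ = ρΔ/q. Consider only vertices reachable from o at cost at most Δ, which include all vertices of T*. Such a vertex u is *near* a group if some path from u to the group costs at most σ, excluding c(u).

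While some vertex is near at least ρ² unmarked groups, make it a *center*, mark those groups, and assign them to it. This produces at most J centers. Let U be the demands all of whose groups are marked.

Suppose first that U contains at least q/2 good demands. If |U| ≤ Jq, we have (∗). Otherwise Lemma 7 gives O(ρ) centers to which all groups of at least q demands are assigned. Join these centers to o, and join the groups of exactly q such demands to their centers. The cost is O(ρ)Δ + rqσ = O(ρΔ).

Now suppose that more than q/2 good demands have an unmarked group. We claim that T* has at most 1 + Δ/σ ≤ 2q/ρ vertices, called *hubs*, such that every group met by T* is near a hub.

To see this, root T* at o and charge the cost of each other vertex to its parent edge. Repeatedly take a deepest non-root vertex whose parent edge and longest remaining downward path together cost more than σ. Make it a hub, and delete its subtree and parent edge. Every downward path from this hub costs at most σ, and the deletion removes cost exceeding σ. When no such vertex remains, make o a hub. This proves the claim.

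Consequently, some hub u is near an unmarked group of at least ρ/4 good demands. Fewer than ρ² demands have an unmarked group near u. Apply Lemma 6 to these demands with q′ = ρ/4. We connect a set U′ at cost at most 4κγΔ|U′|/ρ. Since both |U′| and q are less than ρ², this cost is at most 4κγρ(Δ/q) · min{q, |U′|}.

The algorithm tries each construction and each vertex u, discards failed attempts, and keeps the best result. ∎

### 3.2 A greedy approach

We finish with the greedy scheme of [14]. First buy all zero-cost vertices and the zero-cost edges between them. Any tree connecting a remaining demand now has positive cost.

Suppose that k′ more demands are needed. Assign k′ remaining demands to trees of an optimal forest that connect them. Some tree receives q ≥ 1 demands and costs at most q·OPT/k′. We try all o and q, and all powers of two Δ in the range of possible costs. Lemma 8 then yields T with

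c(T) / min{k′, |D(T)|} = O(γκ²ρ) · OPT/k′.

Buy the candidate minimizing the left-hand side, and repeat. The harmonic sum bounds the total cost by O(γκ³ρ) · OPT = O(d^{θ_r+ε}) · OPT. A spanning forest of the union proves Theorem 3.

## 4 Matching Lower Bounds

We prove Theorem 4 using two published results.

**Quasi-linear PCP** ([9]; see [10, Theorem 6]). There are constants η > 0 and B, and a polynomial-time map from 3CNF formulas with m clauses to 3CNF formulas Φ with M ≤ m log^{O(1)} m clauses, in which each variable occurs at most B times. Satisfiable formulas remain satisfiable. For an unsatisfiable input, every assignment violates at least ηM clauses of Φ.

**Subdivided cliques** ([3]; see [12]). A graph with S vertices and at least ξS² edges contains a complete graph on ⌊ξ^{3/2}√S⌋ vertices with every edge subdivided once.

### 4.1 The construction

**Parameters.** Fix r ≥ 2 and δ ∈ (0,1), and assume that M is sufficiently large. Put

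b = M^{⌈4/δ⌉},  a = b^{r−1},  R = b^r,  t = ⌊a^{2−δ}⌋,  α = δ/4.

Then M ≤ a^{δ/4} and R^{r−1} = a^r. Choose an integer L, depending only on r and δ, such that a^{2(1+α)^{−L}} ≤ M^{1/40}. Finally, put

λ = 2r(2L+2)+1,  β = 1/(20(2λ+1)),  p = 1/⌊M^β⌋,  s = ⌈M^{1/10}⌉.

**Lines, points and labels.** All random choices below are independent.

1. Create r classes, each consisting of a abstract *lines*, and create a² *points*. Every point lies on one uniformly random line of each class.
2. Every line ℓ receives a set X_ℓ containing each variable of Φ with probability p. For a point ω, let X_ω be the intersection of the sets of its r lines.
3. Every point ω receives a uniformly random function h_ω from assignments on X_ω to {1, …, R}.

A *label* is a pair (ℓ, φ), where φ is an assignment on X_ℓ satisfying all clauses whose variables lie in X_ℓ. Its *message* at a point ω of ℓ is the restriction of φ to X_ω.

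**The instance.** Take a star with unit edge costs and one leaf per label. There is a demand (ω, y) for every point ω and every y ∈ {1, …, R}. Its j-th group consists of the labels on the j-th line of ω whose message at ω hashes to y. We also add one private leaf to every group, which ensures feasibility. Set k = a².

Thus d = a²R = b^{3r−2}, and a = d^{θ_r}. The groups of a demand are disjoint. A solution therefore amounts to a set of leaves meeting all groups of at least k demands.

If Φ is satisfiable, restrict a satisfying assignment to every line. The resulting labels connect one demand per point, so

$$\mathrm{OPT}\le ra. \tag{4.1}$$

### 4.2 Properties of the random choices

A *frame* consists of distinct lines ℓ₁, …, ℓ_s and, for each unordered pair {i, j}, a set Λ_{ij} of at most λ other lines. The sets Λ_{ij} must be pairwise disjoint.

Given a frame, a variable is *tied* if, for all i ≠ j, there is an index f ∉ {i, j} such that the variable belongs to X_ℓ for every ℓ ∈ {ℓ_f} ∪ Λ_{if} ∪ Λ_{jf}. A clause is *safe* if its variables are tied and all lie in a single X_{ℓ_i}.

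**Lemma 9.** *With probability 1 − o(1), the following hold.*

1. *Every X_ℓ has at most 18pM variables.*
2. *Two distinct lines share at most μ = ⌈log a⌉ points.*
3. *For all non-empty sets A₁, …, A_r of lines, one set from each class, the number of points whose lines all belong to these sets is at most*

   max{ 6a² ∏_j (|A_j|/a),  2 log(ra) Σ_j |A_j| }.
4. *Every frame has fewer than ηM unsafe clauses.*

*Proof.* A binomial variable Y satisfies Pr[Y ≥ z] ≤ 2^{−z} whenever z ≥ 6E[Y]. Since Φ has at most 3M variables, this gives item 1. It also gives item 3: there are at most (ra)^u choices of sets of total size u, and each fails with probability at most (ra)^{−2u}.

The number of points shared by two lines is binomial with mean at most 1. It reaches μ with probability at most 1/μ!, which is smaller than every inverse polynomial in a. This gives item 2.

For item 4, fix a frame. Given i and j, the s−2 sets of lines corresponding to different f are disjoint. As p^{2λ+1} ≥ M^{−1/20}, a variable fails to be tied with probability at most s² exp(−(s−2)M^{−1/20}) = o(1). A clause lies in none of the X_{ℓ_i} with probability at most (1−p³)^s = o(1). The expected number of unsafe clauses is therefore o(M).

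The memberships of different variables are independent, and changing those of one variable affects at most B clauses. By the bounded differences inequality, the frame has at least ηM unsafe clauses with probability exp(−Ω(M)). There are at most (ra+1)^{s+λs²} = exp(o(M)) frames. ∎

Fix points and sets X_ℓ with these properties. There are then 2^{O(M^{1−β})} labels.

Let Z be a set of at most t labels. For each demand connected by Z, choose a label of Z in each of its groups. Call the demand *genuine* if two of the chosen labels have the same message at its point, and *accidental* otherwise.

### 4.3 Accidental demands

**Lemma 10.** *With probability 1 − o(1) over the hash functions, every set of at most t labels has fewer than a²/3 accidental demands.*

*Proof.* Fix Z. A line has *scale* u, a power of two, if it carries at least u and fewer than 2u labels of Z. Only points whose r lines all carry labels are relevant. Classify these points by the scales (u₁, …, u_r) of their lines. There are O(log^r a) types.

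For a given type, let A_j be the lines of class j with scale u_j, so that |A_j| ≤ t/u_j. Call the type *thin* if it has at most 2 log(ra) Σ|A_j| points.

A label belongs to only one demand at each point. Hence each point of this type supports fewer than 2 min_j u_j connected demands. A thin type thus accounts for at most 4rt log(ra) demands, and all thin types together account for o(a²).

By Lemma 9(3), any other type has at most 6a² ∏(t/(a u_j)) points. At each such point, consider the r-tuples of pairwise distinct messages whose j-th entry is sent by a label of Z on the j-th line. There are at most ∏(2u_j) tuples per point. The entries of a tuple have a common hash value with probability R^{1−r} = a^{−r}. Summing over these types, the expected number of colliding tuples is

Ψ = O(log^r a) · a²(2t/a²)^r = o(a²).

Different accidental demands give colliding tuples that share no pair (point, message). Collisions of such disjoint tuples are independent. Hence z = ⌈a²/4⌉ disjoint colliding tuples exist with probability at most Ψ^z/z! ≤ (eΨ/z)^z ≤ 2^{−z}.

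There are 2^{O(Mt)} = 2^{o(a²)} choices of Z, so a union bound completes the proof. ∎

### 4.4 Genuine demands

**Lemma 11.** *If a set Z of at most t labels has at least a²/3 genuine demands, then some assignment violates fewer than ηM clauses of Φ.*

*Proof.* Form a multigraph on Z. For each genuine demand, join two chosen labels with equal messages, and let this edge *carry* the point of the demand. Write ℓ(v) for the line of a label v.

The endpoints of an edge have different lines, and the edges at a vertex carry distinct points. By Lemma 9(2),

(†) for every line ℓ ≠ ℓ(v), at most μ edges at v carry a point of ℓ.

**A maximal subgraph.** Let e(W) count the edges inside W. Choose a non-empty W ⊆ Z maximizing e(W)/|W|^{1+α}, and work inside W from now on. Put ν = |W| ≤ a² and D = e(W)/ν. Comparing W with Z gives

D ≥ a²/(3t^{1+α}) ≥ a^{δ/2}/3 ≥ M.

Every vertex has degree at least D, since deleting a vertex of smaller degree would increase the ratio. Maximality also gives

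$$e(W')\le D\nu\,(|W'|/\nu)^{1+\alpha}\qquad\text{for all } W'\subseteq W. \tag{4.2}$$

**Linking candidates.** By (†), the neighbors of a vertex lie on at least D/μ lines. We can therefore choose S = ⌊M^{2/5}⌋ vertices on distinct lines, called *candidates*. Let Q initially consist of their lines.

A *link* between two candidates u and v is a u–v walk with at most 2L+2 edges, none of whose points lies on a line of Q∖{ℓ(u), ℓ(v)}. Its *private lines* are the lines through its points other than ℓ(u) and ℓ(v).

While some unlinked pair admits a link, select one and add its private lines to Q. Throughout this process |Q| = O(M^{4/5}), so μ|Q| < D/2.

Let K = ⌊M^{1/30}⌋. We claim that, at termination, any K candidates include a linked pair.

Call an edge *clean* if its point lies on no line of Q. By (†), a vertex whose line is outside Q has at least D/2 clean edges. These lead to vertices whose lines are also outside Q. Similarly, each candidate u has an edge whose point avoids Q∖{ℓ(u)}. The other endpoint u′ of this edge has its line outside Q.

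Let W_i be the vertices reachable from u′ by at most i clean edges, and put χ_i = |W_i|/ν. We have e(W_{i+1}) ≥ D|W_i|/4, so (4.2) gives χ_{i+1}^{1+α} ≥ χ_i/4. Starting from χ₀ = 1/ν, induction yields

$$\chi_L\ge4^{-1/\alpha}\,\nu^{-(1+\alpha)^{-L}}\ge4^{-1/\alpha}M^{-1/40}>1/K.$$

Among any K candidates, two therefore have intersecting sets W_L. These two admit a link, so they must already be linked. This proves the claim.

**Extracting a frame.** By Turán's theorem, at least S²/(2K) − S/2 ≥ S²/(4K) pairs of candidates are linked. Since (4K)^{−3/2}√S = Ω(M^{3/20}), the graph of linked pairs contains a once-subdivided clique with branch vertices v₁, …, v_s.

Set ℓ_i = ℓ(v_i). Let Λ_{ij} consist of the line of the candidate subdividing v_iv_j, together with the private lines of its two links. These sets form a frame. Moreover, v_i and v_j are joined by a walk whose points lie only on lines of Λ_{ij} ∪ {ℓ_i, ℓ_j}.

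**Decoding.** Let x be a tied variable in X_{ℓ_i} ∩ X_{ℓ_j}, where i ≠ j, and choose f as in the definition of tied. Then x ∈ X_ω for every point ω on the walk from v_i through v_f to v_j. Consecutive labels on this walk have equal messages, so v_i and v_j give x the same value.

We can thus choose a global assignment agreeing with every v_i on its tied variables. It satisfies every safe clause. By Lemma 9(4), it violates fewer than ηM clauses. ∎

### 4.5 Completing the proof

Suppose that the original formula is unsatisfiable. With probability 1 − o(1), Lemmas 10 and 11 show that any t leaves connect fewer than 2a²/3 + t < k demands. Here the term t accounts for demands that use a private leaf. Hence OPT > t.

In the satisfiable case, (4.1) holds. Since d^{θ_r−ε} ≤ a^{1−ε} and log n = O(M) = O(a^{δ/4}), an algorithm as in Theorem 4 returns a solution of cost O(a^{2−ε+c₀δ/4}). This is at most t for large M if we choose δ(1 + c₀/4) < ε.

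The algorithm therefore distinguishes the two cases. We abort the reduction if Lemma 9(1) fails. The total running time is then 2^{O(M^{1−β})} ≤ 2^{O(m^{1−β/2})}, contradicting randomized Weak ETH. This proves item 1 of Theorem 4.

For item 2, give each leaf cost 1 and make everything else free. Replace each group by a new terminal adjacent to its leaves. Connecting a demand requires buying a neighbor of each of its terminals. Through the center of the star, this also suffices, so the optimum is unchanged.

For item 3, use one coordinate of unit cost per leaf. Each demand imposes Σ_{v∈A} x_v ≥ 1 for each of its r groups A. By the standard rounding of set cover, a vector satisfying k demands yields a feasible set of leaves at an O(log d) loss. This loss is absorbed by the strict inequality in the choice of δ.

Finally, θ_r tends to 1/3, which gives the last assertion of Theorem 4. ∎

## 5 Concluding Remarks

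**Unequal profits.** Theorem 1 extends to demands with positive profits and a profit quota, with factor O(d^{1/3} log^{5/3} d) for d ≥ 2.

Guess Δ, and discard demands whose individual cost exceeds it. Let F be the total remaining profit minus the quota. The weighted form of step 1 in Section 2.2 leaves profit at most 2F, so the residual quota q is at most F. If a remaining demand has profit at least q, satisfy it and stop.

Otherwise, ignore profits below q/(2d) and split the others into O(log d) classes, each uniform within a factor of two. In each class, run the algorithm of Section 2 with budget Δ and the largest requirement for which it succeeds. This collects profit at least q/4 at cost O(d^{1/3} log^{2/3} d)Δ. While q > 0, some remaining demand has profit at least F/d, so O(log d) such rounds suffice.

**Open questions.** It would be interesting to obtain the exponents of Theorem 4 from P ≠ NP, which would require hard instances of polynomial size. The optimal exponent for the original problem, with edge costs and single-vertex endpoints, also remains undetermined.
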